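# The Exact Power–Variance Trade-off of a Scalar Chain without Self-Coupling under One-Step Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a long ring of identical subsystems can be regulated when every actuator has a power budget and information travels one hop per time step. The subsystems are scalar, have no self-coupling, and are coupled to their two neighbors with gains in $(0,1)$. In the limit of many subsystems and a long horizon, the dual function and the optimal closed-loop response are found in closed form in terms of elliptic integrals and theta functions. The threshold budget for bounded state variance is an elementary function of the two gains. Among the binding budgets above this threshold, at most one has a rational optimal response, and at that budget the optimal controller needs no communication. A version of this controller is exactly optimal, for its own power budgets, on every finite tree without self-coupling whose opposite edge gains have a constant product.

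## I. INTRODUCTION

The controllers of a large interconnected system learn of remote disturbances late, and they have limited power with which to react. The two limitations interact, since a disturbance can grow while the news of it is in transit.

If information travels as fast as the physical coupling, the information structure is partially nested and linear policies are optimal [1]. For a finite network, the optimal gains follow from Riccati recursions whose number and size grow with the network [2]. Quadratic power constraints can be treated by duality [3]. Causevic, Ugo Abara and Hirche [4] combine these ideas for one-step communication delays. They decompose the two-player problem and leave the multipliers of the power constraints to numerical computation.

Infinite chains with this information structure are called cone causal. Their $\mathcal H_2$ problem is convex but infinite-dimensional, and it has been approached by relaxation and numerical optimization [5]–[7]. The formula in [8] requires a cone-causal outer factor, a condition that fails here once input power is priced (Remark 1). Recent work treats a uniform measurement delay [9], or bounds the loss caused by localization [10].

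We ask what the problem of [4] becomes when the network is large. How much power per node is needed, what does additional power buy, and can units with finite memory remain optimal? We answer these questions for the ring
$$x_i(k+1)=\beta_1x_{i-1}(k)+\beta_2x_{i+1}(k)+u_i(k)+w_i(k),\qquad 0<\beta_1,\beta_2<1,$$
with unit noise variance, in the limit of large size and long horizon. This is the form of the Lax–Friedrichs scheme for advection with linear growth.

The main contribution is a closed form for the dual function and the optimal response (Theorem 1). To our knowledge, no such solution was known for a cone-causal problem over the whole range of input weights. It has two consequences.

First, suppose the plant is exponentially unstable, that is, $\beta_1+\beta_2>1$. Form the triangle with sides $1,\beta_1,\beta_2$. Let $\gamma_j$ be the angle between the sides $1$ and $\beta_j$, and let $\varphi=\pi-\gamma_1-\gamma_2$. The threshold power per node is
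$$p_{\min}=1-\frac{\pi\beta_1\sin\gamma_1}{\varphi}\left(\cot\frac{\pi\gamma_1}{\varphi}+\cot\frac{\pi\gamma_2}{\varphi}\right).\tag{1}$$

Second, for binding budgets above the threshold, the optimal response is not rational, with at most one exception. The exception exists exactly when $\beta_1^2+\beta_2^2<1$, and the optimal law is then $u_i(k)=-\beta_1\beta_2x_i(k-1)$. Theorem 2 extends this law to finite trees whose opposite edge gains have a constant product. Parameters for which the *centralized* regulator needs no communication are studied in [11]. Here the comparison is with all policies that use delayed information.

The analytic method comes from quarter-plane Wiener–Hopf equations and random walks [12], [13]. We borrow from that literature the representation of a generating function through a pair of one-variable invariants [14], [15], and the use of a ratio of periods to decide rationality.

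Section II states the problem, and Section III reduces it to a quarter plane. Section IV gives the solution and its interpretation. Section V concludes.

## II. PROBLEM SETTING

Let $\mathcal G$ be a finite connected undirected graph with neighbor sets $\mathcal N_i$ and distances $d_{ij}$. The scalar subsystems obey
$$x_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+u_i(k)+w_i(k).\tag{2}$$
The variables $\xi_i(0)=x_i(0)$ and $\xi_i(k+1)=w_i(k)$ are mutually independent standard Gaussians. As in [4], a policy is admissible if $u_i(k)$ is a measurable function of
$$\mathcal I_k^i=\{\mathcal I_{k-1}^i,x_i(k),u_i(k-1)\}\cup\bigcup_{j\in\mathcal N_i}\mathcal I_{k-1}^j,\qquad \mathcal I_0^i=\{x_i(0)\}.\tag{3}$$

Except in Lemma 1 and Theorem 2, $\mathcal G$ is the ring $\mathbb Z/N\mathbb Z$, with $A_{i,i-1}=\beta_1$, $A_{i,i+1}=\beta_2$ and $0<\beta_1,\beta_2<1$. For a budget $p\ge0$, the problem is
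$$V_{N,T}(p)=\inf\ \frac1{NT}\sum_{k=0}^{T-1}\sum_{i}\mathrm E\,x_i(k)^2\qquad\text{s.t.}\quad \mathrm E\,u_i(k)^2\le p\quad\text{for all }i,k.\tag{4}$$
The infimum is over all admissible policies, linear or not. We use the following standard description of the information sets (compare [2]).

**Lemma 1.** For every admissible policy, $\mathcal I_k^i$ generates the $\sigma$-field $\mathcal F_k^i=\sigma\{\xi_j(m):m+d_{ij}\le k\}$.

*Proof.* This is clear for $k=0$. For $k>0$, the field $\mathcal F_k^i$ is generated by $\xi_i(k)$ and the fields $\mathcal F_{k-1}^j$ with $j\in\mathcal N_i\cup\{i\}$. By induction, $u_i(k-1)$ and $x_i(k)-\xi_i(k)$ are measurable with respect to the join of the latter fields. The claim follows from (3). ∎

## III. INFORMATION DECOMPOSITION

### A. Response to a Single Disturbance

On the infinite chain, let $\hat x(k,n)$ and $\hat u(k,n)$ be the responses at node $n$, $k$ steps after a unit disturbance appears at node $0$. They satisfy
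$$\begin{gathered}\hat x(k+1,n)=\beta_1\hat x(k,n-1)+\beta_2\hat x(k,n+1)+\hat u(k,n),\\ \hat x(0,n)=\delta_{n0},\qquad \hat u(k,n)=0\ \text{ for }|n|>k.\end{gathered}\tag{5}$$
The states with $k+n$ odd form a separate system that the disturbance does not excite. It is optimal to set these states and their inputs to zero. For the others, put
$$x_{ab}=\hat x(a+b,a-b),\qquad u_{ab}=\hat u(a+b-1,a-b),\qquad a,b\ge0,$$
with $u_{00}=0$. The information constraint says that $u_{ab}=0$ when $ab=0$. In terms of $X=\sum x_{ab}s^at^b$ and $U=\sum u_{ab}s^at^b$, the dynamics are
$$U=MX-1,\qquad M(s,t)=1-\beta_1s-\beta_2t.$$

Let $H^2$ be the Hilbert space of power series in $s,t$ with square-summable coefficients. The constraint $U\in stH^2$ fixes $X$ on the two axes. Hence the admissible responses of finite energy form the affine space
$$\mathcal X=X_\infty+stH^2,\qquad X_\infty=\frac1{1-\beta_1s}+\frac1{1-\beta_2t}-1.$$
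For $q>0$ define
$$J(q)=\min_{X\in\mathcal X}\ q\|X\|^2+\|MX-1\|^2.\tag{6}$$
The number $1/q$ plays the role of the multiplier of the power constraint. The minimizer $X_q$ is unique, and it is unchanged if complex coefficients are allowed. We write $U_q=MX_q-1$ and
$$p_{\min}=\inf_{X\in\mathcal X}\|MX-1\|^2=\lim_{q\downarrow0}J(q),\qquad p_{\max}=\|MX_\infty-1\|^2.$$

### B. Equivalent Problem for Long Rings

**Proposition 1.** Let $N,T\to\infty$ in any manner. If $p<p_{\min}$, then $V_{N,T}(p)\to\infty$. If $p>p_{\min}$, then $V_{N,T}(p)$ converges to
$$V(p)=\inf\{\|X\|^2:X\in\mathcal X,\ \|MX-1\|^2\le p\}=\sup_{q>0}\frac{J(q)-p}{q}.\tag{7}$$

*Proof.* For $p>p_{\min}$ Slater's condition holds, so the second equality is Lagrange duality. By convexity, the infimum is unchanged if the constraint is made strict.

For the lower bound, let $J_\ell(q)$ be the minimum in (6) when only coefficients with $a+b\le\ell$ are counted. These coefficients of the minimizers are bounded by $\sqrt{J(q)/q}$. A diagonal subsequence and Fatou's lemma give $J_\ell(q)\uparrow J(q)$.

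Take a feasible policy, with $N>2\ell+1$ and $T>\ell$. Fix a node $j$ and a time $m<T-\ell$. By Lemma 1 and independence, the arrays
$$\mathrm E[x_{j+n}(m+k)\xi_j(m)],\qquad \mathrm E[u_{j+n}(m+k)\xi_j(m)]$$
satisfy (5) for $\ell$ steps, without wrapping around the ring. There are $N(T-\ell)$ such pairs $(j,m)$. Bessel's inequality for the orthonormal family $\xi$ therefore gives
$$qV_{N,T}(p)+p\ge(1-\ell/T)J_\ell(q).$$
Thus $\liminf V_{N,T}(p)\ge(J(q)-p)/q$ for every $q>0$. If $p<p_{\min}$, this bound diverges as $q\downarrow0$.

For the upper bound, take $X\in\mathcal X$ with $\|U\|^2<p$. By density we may assume that $X-X_\infty$ is a polynomial, so that $\hat x$ and $\hat u$ are absolutely summable. The policy
$$u_i(k)=\sum_{m=0}^k\ \sum_{|n|\le k-m}\hat u(k-m,n)\,\xi_{i-n}(m)\tag{8}$$
is admissible by Lemma 1, and $x_i(k)$ is the same sum with $\hat x$ in place of $\hat u$. For all $i,k$,
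$$\mathrm E\,u_i(k)^2\le\sum_{r\ge0}\sum_{n=0}^{N-1}\Big(\sum_{l\in\mathbb Z}\hat u(r,n+lN)\Big)^2.$$
By absolute summability, the right side tends to $\|U\|^2<p$ as $N\to\infty$. The corresponding bound on $\mathrm E\,x_i(k)^2$ tends to $\|X\|^2$. ∎

**Remark 1.** Temporal spectral factorization does not preserve the cone. Let $\alpha(\theta)=\beta_1e^{\mathrm i\theta}+\beta_2e^{-\mathrm i\theta}$. The value $r(\theta)$ at $z=0$ of the outer factor of $q+|1-z\alpha|^2$ satisfies $|r|^2+|\alpha|^2/|r|^2=q+1+|\alpha|^2$. For $q>0$ it must depend on $\theta$, whereas a cone-causal factor is constant at $z=0$.

## IV. EXACT SOLUTION OF THE DUAL PROBLEM

### A. Computation of the Periods

Fix $q>0$ and put $\tilde M(s,t)=M(1/s,1/t)$. The kernel of the problem is the polynomial
$$K=st\,(q+M\tilde M)=\kappa_2t^2+\kappa_1t+\kappa_0,$$
where
$$\kappa_2=\beta_2(\beta_1-s),\quad \kappa_1=(1+\beta_1^2+\beta_2^2+q)s-\beta_1(1+s^2),\quad \kappa_0=-\beta_2s(1-\beta_1s).$$
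Its discriminant in $t$ is
$$D_1(s)=\big[\beta_1(1+s^2)-(1+\beta_1^2-\beta_2^2+q)s\big]^2+4q\beta_2^2s^2.\tag{9}$$
Its discriminant $D_2(t)$ in $s$ is obtained by exchanging $\beta_1$ and $\beta_2$. Both are positive on $\mathbb R$, and $D_j(s)/s^2$ is positive on the unit circle.

At a zero of $D_j$, the quantity $s+1/s$ takes one of two conjugate nonreal values. So $D_j$ has four simple zeros. Exactly two of them lie in the closed unit disc, one in each of the open upper and lower half-discs.

Define
$$\begin{gathered}Y_j(s)=\int_0^s\frac{dv}{\sqrt{D_j(v)}},\qquad \eta_j=Y_j(\beta_j),\qquad \Omega=\int_{-\infty}^{\infty}\frac{dv}{\sqrt{D_1(v)}},\\ L=\int_0^{2\pi}\frac{d\theta}{|D_1(e^{\mathrm i\theta})|^{1/2}},\qquad \omega=\Omega-\eta_1-\eta_2.\end{gathered}\tag{10}$$
For real $s\ne\beta_1$, let $t(s)=(-\kappa_1-\sqrt{D_1})/(2\kappa_2)$. Then $K(s,t(s))=0$ and $t(0)=0$.

**Lemma 2.**

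1. $\Omega$ and $L$ are unchanged if $D_2$ replaces $D_1$. Moreover, $Y_2(t(s))=-Y_1(s)$ for $s<\beta_1$.
2. $Y_1(-1)=-\eta_2/2$, $Y_1(1)=(\Omega-\eta_2)/2$ and $Y_1(1/\beta_1)=\omega$. The same holds with the indices exchanged.
3. $|Y_j|<\omega$ on $[-1,1]$, and $\omega<\Omega<3\omega$.
4. The gradient of $K$ does not vanish on $\{K=0\}$, and $\Gamma=\{K=0,\ |s|\le1,\ |t|\le1\}$ is connected.

*Proof.* 1) On $\{K=0\}$ we have $(\partial_tK)^2=D_1(s)$ and $(\partial_sK)^2=D_2(t)$. Hence $t'(s)^2=D_2(t(s))/D_1(s)>0$. Directly from the formula for $t(s)$,
$$t(\pm\infty)=\beta_2,\qquad t(\beta_1-)=-\infty,\qquad t(\beta_1+)=+\infty.$$
So $t$ maps $(-\infty,\beta_1)$ decreasingly onto $(-\infty,\beta_2)$, and $(\beta_1,\infty)$ decreasingly onto $(\beta_2,\infty)$, with $dt/\sqrt{D_2}=-ds/\sqrt{D_1}$. This proves the claims about $\Omega$ and $Y_2$. Integration over $\psi$ shows that
$$L=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{d\psi\,d\theta}{q+|M(e^{\mathrm i\theta},e^{\mathrm i\psi})|^2},$$
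which is symmetric in $\beta_1,\beta_2$.

2) Letting $s\to-\infty$ in part 1 gives $Y_1(-\infty)=-\eta_2$, and so $Y_1(\infty)=\Omega-\eta_2$. The measure $dv/\sqrt{D_1(v)}$ is invariant under $v\mapsto1/v$. Hence $Y_1(\pm1)=Y_1(\pm\infty)/2$ and $Y_1(1/\beta_1)=Y_1(\infty)-\eta_1$.

3) Since $\beta_j<1<1/\beta_j$, we have $0<\eta_j<Y_j(1)<\omega$ for both $j$. Now use part 2 and $\Omega=\omega+\eta_1+\eta_2$.

4) By the identity $D_1=(\partial_tK)^2-4\kappa_2K$, a singular point of the curve would give a double zero of $D_1$. There is none.

On the torus $|s|=|t|=1$ we have $|K|\ge q$. For $|s|=1$, the product of the two roots $t$ has modulus $|\kappa_0/\kappa_2|=1$, so exactly one root lies in the unit disc. The points of $\Gamma$ with $|s|=1$ thus form one closed curve, and so do those with $|t|=1$. Every component of $\Gamma$ meets one of these curves, since otherwise it would be a compact Riemann surface in $\mathbb C^2$. Finally, the two curves are joined within $\Gamma$ by the arc $(s,t(s))$, $-1\le s\le s_*$, where $s_*\in(0,\beta_1)$ solves $t(s_*)=-1$. ∎

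### B. Separation of the Variables

The next lemma reduces (6) to the search for two functions of one variable.

**Lemma 3.** Suppose that $f(s)=F(s)+\beta_1/s$ and $g(t)=G(t)+\beta_2/t$ are holomorphic near the closed unit disc, and that $F(s)+G(t(s))=0$ for small real $s\neq0$. Then
$$X_q=\frac{F(s)+G(t)}{q+M\tilde M},\qquad J(q)=1+F(\beta_1)+G(\beta_2).\tag{11}$$

*Proof.* The function $st(F+G)$ is holomorphic near the closed bidisc and vanishes on an arc of $\Gamma$. By Lemma 2(4) and the identity theorem, it vanishes on the curve $K=0$ in a neighborhood of $\Gamma$. Since the gradient of $K$ is nonzero there, $X=st(F+G)/K$ is holomorphic near the closed bidisc.

Setting $t=0$ gives $X(s,0)=-\beta_2s/\kappa_0=1/(1-\beta_1s)$. Symmetrically, $X(0,t)=1/(1-\beta_2t)$. Thus $X\in\mathcal X$.

Let $U=MX-1$. On the torus $\tilde M=\overline M$, and
$$W:=qX+\tilde MU=F+G-\tilde M=f(s)+g(t)-1.$$
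This function is orthogonal to $stH^2$, which is exactly the optimality condition for (6). Since $U\perp1$,
$$J(q)=q\langle X,X\rangle+\langle U,MX\rangle=\langle W,X\rangle=f(\beta_1)+g(\beta_2)-1.$$
The last step uses $x_{a0}=\beta_1^a$ and $x_{0b}=\beta_2^b$. This is (11). ∎

To construct $F$ and $G$, let $\Lambda=\omega\mathbb Z+\mathrm iL\mathbb Z$ and
$$Z(y)=\frac\pi\omega\lim_{R\to\infty}\sum_{n=-R}^{R}\cot\frac{\pi(y+\mathrm inL)}{\omega}.\tag{12}$$
This is the logarithmic derivative of the odd theta function of $\Lambda$. It is odd, its poles are simple with residue $1$ and lie on $\Lambda$, and
$$Z(y+\omega)=Z(y),\qquad Z(y+\mathrm iL)=Z(y)-2\pi\mathrm i/\omega.$$
Put
$$c_1=\frac{\Omega+\mathrm iL}2-\eta_2,\qquad c_2=\frac{\Omega+\mathrm iL}2-\eta_1,\qquad h(y)=Z(y)-Z(y-c_1).$$
The function $h$ is $\Lambda$-periodic, satisfies $h(c_1-y)=h(y)$, and has pole set $\Lambda\cup(c_1+\Lambda)$. Near the origin, define
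$$F(s)=-h(Y_1(s)),\qquad G(t)=h(-Y_2(t)).\tag{13}$$

We use one classical fact [16, §20.6]. Because $D_j$ is a quartic with simple zeros, the local inverse $\sigma_j$ of $Y_j$ extends to an elliptic function on $\mathbb C$. Since $D_j>0$ on $\mathbb R$, for real $y$ the value $\sigma_j(y)$ runs around $\mathbb R\cup\{\infty\}$ with period $\Omega$.

**Lemma 4.** The functions (13) satisfy the assumptions of Lemma 3.

*Proof.* The relation $F(s)+G(t(s))=0$ follows from Lemma 2(1).

To see that $F$ is single-valued, continue $Y_1$ from $0$ around the boundary of the upper half-disc. The segment $[0,1]$ contributes $Y_1(1)$. On the semicircle $\sqrt{D_1}=e^{\mathrm i\theta}|D_1|^{1/2}$, so it contributes $\mathrm iL/2$. The root is then negative on $[-1,0]$, and this segment contributes $Y_1(-1)$. By Lemma 2(2), the total is $c_1$. The germ $Y_1$ therefore returns as $c_1-Y_1$. Around the lower half-disc it returns as $c_1-\mathrm iL-Y_1$.

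These two loops generate the fundamental group of a slightly enlarged disc with the two zeros of $D_1$ removed. So every branch there has the form
$$Y_1+\mathrm inL\qquad\text{or}\qquad c_1-Y_1+\mathrm inL,\qquad n\in\mathbb Z.\tag{14}$$
The function $h$ takes the same value on all of them. At a zero $s_0$ of $D_1$, the function $F$ is meromorphic in $\sqrt{s-s_0}$ and single-valued, hence meromorphic in $s$.

Now let $s_0$ be any pole of $F$ in the closed disc. Some branch of $Y_1$ takes a value in $\Lambda\cup(c_1+\Lambda)$ at $s_0$. By changing the branch, we may take this value to be $m\omega$ with $m\in\mathbb Z$. Then $s_0=\sigma_1(m\omega)$ is real, so $s_0\in[-1,1]$. At such a point, the only real value in (14) is the real integral $Y_1(s_0)$. Lemma 2(3) forces $m=0$, and so $s_0=0$. At this pole the principal part of $F$ is $-\beta_1/s$, because $Y_1'(0)=1/\beta_1$.

Finally, $c_1+c_2=\omega+\mathrm iL$, so $-h(-y)$ differs from $Z(y)-Z(y-c_2)$ by a constant. The same argument, with the indices exchanged, applies to $G$. ∎

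### C. Optimal Power-Constrained Control

**Theorem 1 (Exact solution).** Let $0<\beta_1,\beta_2<1$.

*i.* For every $q>0$, the optimal response is given by (11) and (13), and
$$J(q)=1-Z(\eta_1)-Z(\eta_2)+2\,\mathrm{Re}\,Z\!\left(\frac{\Omega+\mathrm iL}{2}\right).\tag{15}$$

*ii.* If $\beta_1+\beta_2>1$, then $p_{\min}$ is given by (1). Otherwise $p_{\min}=0$.

*iii.* For $q>0$, the response $X_q$ is rational if and only if $q=1-\beta_1^2-\beta_2^2$. In that case
$$X_q=\frac1{(1-\beta_1s)(1-\beta_2t)},\qquad U_q=-\beta_1\beta_2\,st\,X_q,\qquad J(q)=1.\tag{16}$$

*Proof of i.* Lemmas 3 and 4 give $X_q$, together with
$$J(q)=1-Z(\eta_1)+Z(\eta_1-c_1)-Z(\eta_2)+Z(\eta_2+c_1).$$
Here $\eta_2+c_1=(\Omega+\mathrm iL)/2$ and $\eta_1-c_1=(\Omega-\mathrm iL)/2-\omega$. Since $Z(\bar y)=\overline{Z(y)}$, this is (15). ∎

*Proof of ii.* Let $\beta_1+\beta_2>1$, and let $\varrho=\beta_1\sin\gamma_1=\beta_2\sin\gamma_2$ be the height of the triangle. By the law of cosines, at $q=0$ we have
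$$\sqrt{D_j(v)}=\beta_j(v^2-2v\cos\gamma_j+1).$$
The ratio $D_j(v)/(1+v^2)^2$ is therefore bounded away from zero for real $v$ and $0\le q\le1$. As $q\downarrow0$, dominated convergence gives $\Omega\to\pi/\varrho$ and $Y_j(-1)\to-\gamma_j/(2\varrho)$. By Lemma 2(2),
$$\eta_1\to\gamma_2/\varrho,\qquad \eta_2\to\gamma_1/\varrho,\qquad \omega\to\varphi/\varrho.$$
The integrand of $L$ tends to $1/(2\beta_1|\cos\theta-\cos\gamma_1|)$, so $L\to\infty$ by Fatou's lemma. Now use
$$\mathrm{Re}\cot(x+\mathrm iy)=\frac{\sin2x}{\cosh2y-\cos2x}.$$
In (15), the terms of (12) with nonreal argument contribute $O(e^{-\pi L/\omega})$ in total. What remains is
$$1-\frac\pi\omega\left(\cot\frac{\pi\eta_1}\omega+\cot\frac{\pi\eta_2}\omega\right).$$
The side $1$ is the longest, so $0<\gamma_j<\varphi$, and this expression converges to (1).

For the remaining case, let $0<r<1$. If $X$ is admissible for $(\beta_1,\beta_2)$, then $X(rs,rt)$ is admissible for $(r\beta_1,r\beta_2)$, with input $U(rs,rt)$. Hence $p_{\min}$ is nondecreasing along rays from the origin. Since $\varrho(\cot\gamma_1+\cot\gamma_2)=1$, formula (1) equals
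$$\varrho\sum_{j=1}^2\left(\cot\gamma_j-\frac\pi\varphi\cot\frac{\pi\gamma_j}{\varphi}\right).$$
As $\beta_1+\beta_2\downarrow1$ along a ray, $\gamma_j\to0$ and this expression tends to zero. ∎

*Proof of iii.* Suppose $X_q$ is rational. Fixing $t$ in (11) shows that $F$ is rational. The identity $h(y)=-F(\sigma_1(y))$ then extends from a neighborhood of $0$ to all of $\mathbb C$, so $\Omega$ is a period of $h$. The real poles of $h$ form the set $\omega\mathbb Z$, and hence $\Omega\in\omega\mathbb Z$. Lemma 2(3) gives $\Omega=2\omega$.

By Lemma 2(1), $K(\sigma_1(y),\sigma_2(-y))$ vanishes for small real $y$, and so identically. At $y=\omega$ we have
$$\sigma_1(\omega)=1/\beta_1,\qquad \sigma_2(-\omega)=\sigma_2(\Omega-\omega)=\sigma_2(\omega)=1/\beta_2.$$
At this point $M=-1$ and $\tilde M=1-\beta_1^2-\beta_2^2$. Thus $q=1-\beta_1^2-\beta_2^2$.

Conversely, for this value of $q$,
$$K=(s-\beta_1)\,t(1-\beta_2t)+(t-\beta_2)\,s(1-\beta_1s).$$
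Lemma 3 then applies with
$$F=\frac{s-\beta_1}{s(1-\beta_1s)},\qquad G=\frac{t-\beta_2}{t(1-\beta_2t)},$$
and gives (16). ∎

**Corollary 1.** Let $p_{\min}<p<p_{\max}$. Problem (7) has a unique optimal response. It equals $X_q$ for a value $q>0$ such that
$$p=J(q)-qJ'(q),\qquad V(p)=J'(q).\tag{17}$$
This response is rational if and only if $\beta_1^2+\beta_2^2<1$ and
$$p=p^\circ:=\frac{\beta_1^2\beta_2^2}{(1-\beta_1^2)(1-\beta_2^2)}.$$
If $\beta_1^2+\beta_2^2<1$, then $p^\circ$ does lie in $(p_{\min},p_{\max})$, and its optimal response is produced by
$$u_i(k)=-\beta_1\beta_2\,x_i(k-1).\tag{18}$$

*Proof.* The minimizer $X_q$ solves a coercive linear equation that depends continuously on $q$, so it is continuous in $q$. The envelope theorem gives $J'(q)=\|X_q\|^2$, and hence $\|U_q\|^2=J-qJ'$.

As $q\downarrow0$, we have $p_{\min}\le\|U_q\|^2\le J(q)\to p_{\min}$. Since $X_\infty\perp stH^2$, comparison with $X_\infty$ in (6) gives
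$$q\|X_q-X_\infty\|^2+\|U_q\|^2\le p_{\max}.\tag{19}$$
So $X_q\to X_\infty$ and $\|U_q\|^2\to p_{\max}$ as $q\to\infty$. Therefore some $q$ satisfies $\|U_q\|^2=p$. Uniqueness in (6) makes this $X_q$ the unique minimizer in (7).

The rationality claim and (18) now follow from Theorem 1(iii), because the input in (16) has energy $p^\circ$.

Finally, let $q^\circ=1-\beta_1^2-\beta_2^2>0$. By (19), $p^\circ<p_{\max}$. If $p^\circ=p_{\min}$, then $X_{q^\circ}$ would also minimize (6) for every $q<q^\circ$, contradicting Theorem 1(iii). ∎

For $p\ge p_{\max}$, the unconstrained minimizer $X_\infty$ is feasible, and further power brings no benefit.

**Remark 2.** Consider a linear time-invariant controller on the infinite chain, built from identical finite-dimensional units with links of finite range. Its closed-loop response is rational in the time shift $z$ and the space shift $\zeta$. Since $s=z\zeta$ and $t=z/\zeta$, it can equal $X_q$ only if $X_q$ is rational. Apart from the exception in Corollary 1, no such controller is optimal for a budget in $(p_{\min},p_{\max})$.

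**Remark 3.** Without the information constraint, the chain decouples over spatial frequency [17], and a scalar mode with pole $\alpha$ needs power $(|\alpha|^2-1)_+$. The centralized threshold is the average of this quantity over $\theta$. If $\beta_1^2+\beta_2^2=1$, that average is $2\beta_1\beta_2/\pi$, while (1) gives $p_{\min}=1$. For $\beta_1=\beta_2=1/\sqrt2$, the delays multiply the required power by exactly $\pi$.

### D. Interpretation of the Exceptional Controller

The law (18) has a direct explanation, which holds on finite trees and over finite horizons. Under this law, a node's best prediction of its neighbor's next state depends only on its own current state, so messages add nothing to that prediction. For equal gains, the closed-loop recursion below is the one that counts non-backtracking walks in the Ihara–Bass formula [18].

**Theorem 2.** Consider (2) and (3) on a finite tree with at least two nodes. Suppose that $A_{ij}A_{ji}=\mu$ on every edge. Let $x^*,u^*$ be generated by
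$$u_i^*(k)=-\mu\,(|\mathcal N_i|-1)\,x_i^*(k-1),\qquad x^*(-1)=0.$$
If an admissible policy satisfies $\mathrm E\,u_i(k)^2\le\mathrm E\,u_i^*(k)^2$ for all $i$ and all $k<T$, then
$$\mathrm E\,x_i(k)^2\ge\mathrm E\,x_i^*(k)^2\qquad\text{for all }i\text{ and all }k\le T.$$

*Proof.* Fix a node $o$, and let $\Pi_i$ be the product of the gains along the path from $o$ to $i$. Set $g_i(n)=\mu^l\Pi_i$ if $n=d_{oi}+2l$ for an integer $l\ge0$, and $g_i(n)=0$ otherwise. Since $A_{ij}A_{ji}=\mu$,
$$\begin{aligned}g_i(n+1)&=A_{ij}\,g_j(n)&&\text{if }j\in\mathcal N_i\text{ and }d_{oj}\le n,\\ g_i(n+1)&=\mu\,g_i(n-1)&&\text{if }d_{oi}\le n.\end{aligned}\tag{20}$$
We claim that
$$g_i(n+1)=\sum_{j\in\mathcal N_i}A_{ij}g_j(n)-\mu(|\mathcal N_i|-1)g_i(n-1).$$
If $d_{oi}<n$, then by (20) each summand equals $\mu g_i(n-1)$, and the claim follows. If $d_{oi}=n+1$, only the neighbor closer to $o$ contributes. In the other cases all terms vanish.

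Thus $g_i(n)$ is the coefficient of $\xi_o(m)$ in $x_i^*(m+n)$. Conditioning on $\mathcal F_k^j$ deletes the terms with $m+d_{oj}>k$. Hence (20) gives, for $j\in\mathcal N_i$,
$$\mathrm E[x_i^*(k+1)\mid\mathcal F_k^j]=A_{ij}x_j^*(k),\qquad \mathrm E[x_i^*(k+1)\mid\mathcal F_k^i]=\mu x_i^*(k-1).\tag{21}$$

Let $\delta x=x-x^*$, $\delta u=u-u^*$ and $e_i(k)=\mathrm E[x_i^*(k)\,\delta x_i(k)]$. By Lemma 1, $\delta x_i(k)$ and $\delta u_i(k)$ are $\mathcal F_k^i$-measurable. Equations (2) and (21) yield
$$e_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}^2e_j(k)+\mu\,\mathrm E[x_i^*(k-1)\,\delta u_i(k)].$$
At a leaf the budget is zero, so the last term vanishes. At any other node it equals $-\mathrm E[u_i^*\delta u_i]/(|\mathcal N_i|-1)$. This is nonnegative, because the power constraint reads $2\mathrm E[u_i^*\delta u_i]+\mathrm E\,\delta u_i^2\le0$.

Since $e_i(0)=0$, induction gives $e_i(k)\ge0$. Therefore
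$$\mathrm E\,x_i(k)^2-\mathrm E\,x_i^*(k)^2=2e_i(k)+\mathrm E\,\delta x_i(k)^2\ge0.\qquad∎$$

For these budgets, one law minimizes every state variance at once. It uses no messages, so it remains optimal if communication is slowed or removed, although the information structure need then no longer be partially nested. The budgets in Theorem 2 start at zero and vary in time, unlike the constant budget in (4), and no condition such as $\beta_1^2+\beta_2^2<1$ is needed.

## V. CONCLUSIONS

For a scalar ring without self-coupling and with neighbor gains in $(0,1)$, the power-constrained problem with one-step delays has been solved in the limit of large size and long horizon. Equations (15) and (17) give the trade-off between power and variance, and (1) gives the threshold power for an unstable plant. Strictly between the threshold and the saturation budget, the optimal response is rational for at most one budget, where communication is unnecessary. The behavior of finite rings exactly at $p=p_{\min}$ is not addressed. A self-coupling term would connect the two parity classes in (5), and the method given here does not cover that case.
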